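# Critical Damping Minimizes the Fisher Information about Speed among Motion Clouds of Given Velocity Variance

Claude

*Autonomous unpublished manuscript*

**Abstract**

Motion Clouds are Gaussian movies whose speed is made uncertain by giving random velocities to their constituent patterns. Vacher, Meso, Perrinet and Peyré synthesize them with a critically damped stochastic equation, which selects one velocity distribution. We ask whether another distribution of the same variance could hide the speed better from an ideal observer. We answer for spatially periodic movies with a fixed finite set of spatial frequencies. First, we find the exact minimum of the Fisher information in any number of frames of a stationary Gaussian movie with given frame-to-frame correlations. From three frames on, the minimizers are the AR(2) recursions with a double root. Second, in continuous time and for every duration, the critically damped cloud is the unique minimizer among clouds of given velocity variance. Third, we determine the least Kullback–Leibler divergence between two speeds, asymptotically as their difference $d$ tends to zero and uniformly in the duration $T$. Critical damping is asymptotically optimal until $dT$ reaches the shortest horizontal wavelength. Beyond this threshold it is beaten by a cloud with velocities on a lattice adapted to $d$, by a factor that grows without bound with $dT$.

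**Keywords:** Dynamic textures, Speed discrimination, Fisher information, Auto-regressive processes, Sharp inequalities

## 1 Introduction

### 1.1 Hiding the speed of a texture

In Bayesian accounts of motion perception, the prior becomes visible when the likelihood is broad (Weiss et al., 2002; Stocker and Simoncelli, 2006). An experimenter therefore has reason to want stimuli whose speed is hard to infer. Motion Clouds (MCs) create this uncertainty by superposing many patterns whose velocities are scattered around a central value.

The variance of the velocities does not determine how hard the task is. The shape of their distribution matters too. Vacher et al. (2018) start from a Gaussian shape. To synthesize movies in real time, they then replace it with the shape generated by a critically damped stochastic partial differential equation (sPDE). We determine how much other shapes, or equations of higher order, could improve on this choice.

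### 1.2 Earlier Works in Context

**Motion Clouds.** These stimuli were introduced by Sanz-Leon et al. (2012) and Simoncini et al. (2012). Vacher et al. (2018) derive their shot noise and sPDE formulations, and study the width of the speed likelihood by simulation. Vacher and Mamassian (2024) use the Fisher information of Gaussian textures to predict perceptual scales. These works do not optimize over the velocity distribution.

**Frequency estimation.** At each spatial frequency, a change of speed is a Doppler shift. Cramér–Rao bounds for such shifts are classical when the spectral shape is specified (Levin, 1965; Bamler, 1991). For long records they follow from the formula of Whittle (1953), recently extended by Delmas and Abeida (2026). For a regular spectral density $h$, this formula gives the information per unit time as $\frac1{2\pi}\int (h'/h)^2$.

**Sharp inequalities.** The closest earlier result is a case of the generalized Cramér–Rao inequality of Lutwak, Yang and Zhang (2005), with moment order $2$ and Rényi order $1/2$. It states that a smooth positive density $h$ on $\mathbb R$ with variance $\lambda^2$ satisfies $\int (h'/h)^2\ge 8\pi/\lambda$, with equality for $h\propto(\lambda^2+u^2)^{-2}$. Together with Whittle's formula, it gives the leading term of our Theorem 2 for a fixed regular spectrum as $T\to\infty$. It does not cover finite durations, finite frame rates, singular spectra or finite speed differences.

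Our proofs also use an inequality of Exner, Harrell and Loss (1999), and the Bernstein–Szegő approximation. Martínez-Finkelshtein and Simon (2011) used the latter in a similar way to compute norms of derivatives of orthogonal polynomials.

### 1.3 Contributions

All results concern spatially periodic Gaussian movies with a fixed finite set of spatial frequencies.

The first contribution is an exact lower bound on the Fisher information in $N$ frames, given the frame-to-frame correlations (Theorem 1). It needs no regularity of the temporal spectrum and rests on a sharp inequality on the circle.

The second is a characterization of the critically damped cloud. Under a bound on the velocity covariance, it is the unique minimizer of the Fisher information on every time interval (Theorem 2). No equation of higher order improves on it in this sense.

The third locates the limit of this optimality. For small speed differences, we find the least possible divergence, including its constant, uniformly in the duration (Theorem 3). For long durations it is attained asymptotically by a cloud with quantized velocities. This cloud depends on the speed difference and is not isotropic.

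### 1.4 Notations

We identify $\theta\in\mathbb R/2\pi\mathbb Z$ with $z=e^{i\theta}$, and write $\langle f\rangle=\frac1{2\pi}\int_{-\pi}^{\pi}f\,d\theta$ and $\|f\|_2=\langle|f|^2\rangle^{1/2}$. A prime denotes $d/dz$ for a polynomial and $d/d\theta$ for other functions on the circle. For a positive $C^1$ function $f$ on the circle, we set

$$
W(f)=\langle (f'/f)^2\rangle,\qquad
s(f)^2=1-\frac{|\langle zf\rangle|^2}{\langle f\rangle^2}=\min_{w\in\mathbb C}\frac{\langle|z-w|^2f\rangle}{\langle f\rangle}. \tag{1}
$$

All complex Gaussian variables are centered and circular. KL is the Kullback–Leibler divergence between laws.

## 2 Speed Information in Gaussian Movies

### 2.1 From Motion Clouds to Frequency Shifts

We consider horizontal motion on a periodic display of side $L$, as in Fourier-based synthesis. Frequencies with $\xi_1=0$ carry no information about this motion, and opposite frequencies are redundant. We therefore fix a finite nonempty set $\Xi\subset\frac{2\pi}L\mathbb Z^2$ on which $\xi_1>0$. A *Gaussian movie* of speed $v$ is

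$$
I_v(x,t)=\operatorname{Re}\sum_{\xi\in\Xi}a_\xi\, e^{i\xi\cdot x}\,e^{-i\xi_1vt}X_\xi(t), \tag{2}
$$

where $a_\xi>0$ and the $X_\xi$ are independent stationary complex Gaussian processes of unit variance. Observing $I_v$ amounts to observing the modes $e^{-i\xi_1vt}X_\xi(t)$.

**Definition 1.** The movie (2) is a *Motion Cloud* with velocity fluctuation $V\in\mathbb R^2$ if $\mathbb E\,X_\xi(t)\overline{X_\xi(0)}=\mathbb E\,e^{-it\,\xi\cdot V}$ for all $\xi$ and $t$. The class $\mathcal M_\sigma$ consists of the MCs with $\mathbb EV=0$ and $\operatorname{Cov}V\preceq\sigma^2\,\mathrm{Id}$.

This is the periodic form of the definition in Vacher et al. (2018, Section 2.1). Clouds in $\mathcal M_\sigma$ have continuous versions, which we always use. For a speed difference $d>0$, we write

$$
\lambda_\xi=\sigma|\xi|,\qquad \omega_\xi=d\,\xi_1 .
$$

**Definition 2.** The *critically damped cloud* is the movie whose modes are the stationary solutions of $(\partial_t+\lambda_\xi)^2X_\xi=2\lambda_\xi^{3/2}w_\xi$, where the $w_\xi$ are independent standard complex white noises.

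This is the sPDE model of Vacher et al. (2018, Section 3.2), with their speed bandwidth equal to $\sigma$. Its modes have covariance $(1+\lambda_\xi|t|)e^{-\lambda_\xi|t|}$. It is the MC with velocity density

$$
p_\sigma(x)=\frac{3\sigma^3}{2\pi}\,(\sigma^2+|x|^2)^{-5/2}, \tag{3}
$$

because each one-dimensional marginal of $p_\sigma$ is $\frac2\pi\sigma^3(\sigma^2+u^2)^{-2}$. In particular, $\operatorname{Cov}V=\sigma^2\,\mathrm{Id}$.

Let $D_T(d)=\mathrm{KL}(I_{v+d}\,|\,I_v)$ for observation on $[0,T]$. It does not depend on $v$ or on the amplitudes, and it is a sum over modes. The *Fisher information* is

$$
J_T=\liminf_{d\downarrow0}\,2D_T(d)/d^2\in[0,\infty].
$$

We define $J_{N,\Delta}$ in the same way from the frames at times $0,\Delta,\dots,(N-1)\Delta$. When the sampled modes have nonsingular covariance, this is the usual Fisher information, and $J_{N,\Delta}^{-1/2}$ is the Cramér–Rao width of the likelihood.

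### 2.2 Reduction to Auto-Regressive Spectra

Consider a stationary complex Gaussian sequence with $\mathbb E X_k\overline{X_l}=\int e^{-i(k-l)\theta}d\mu(\theta)$, where $\mu$ is a probability measure. Suppose that $(X_0,\dots,X_{N-1})$ has nonsingular covariance. For $n<N$, let $A_n$ minimize $\int|A|^2d\mu$ among polynomials of degree at most $n$ with $A(0)=1$, and let $\varepsilon_n$ be the minimum.

We use two classical facts (Simon, 2005, Theorems 1.7.1 and 1.7.8). The polynomial $A_n$ has no zero in the closed unit disc. The density $f_n=\varepsilon_n|A_n|^{-2}$ satisfies

$$
\langle z^kf_n\rangle=\int z^k\,d\mu\qquad\text{for }|k|\le n. \tag{4}
$$

For a polynomial $A$ with no zero in the closed disc, put

$$
K(A,\delta)=\Big\|\frac{A(e^{i\delta}z)}{A(z)}\Big\|_2^2-1=\Big\|\frac{A(e^{i\delta}z)}{A(z)}-1\Big\|_2^2 .
$$

The two expressions agree because the ratio is analytic in the closed disc and equals $1$ at the origin.

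**Proposition 1.** *If the covariance of $(X_k)_{0\le k<N}$ is nonsingular, then*

$$
\mathrm{KL}\big((e^{-ik\delta}X_k)_{0\le k<N}\,\big|\,(X_k)_{0\le k<N}\big)=\sum_{n=1}^{N-1}K(A_n,\delta), \tag{5}
$$

*and $2K(A_n,\delta)/\delta^2\to W(f_n)$ as $\delta\to0$. If it is singular and $0<(N-1)\delta<2\pi$, the divergence is infinite.*

*Proof.* See Appendix A.1.

Each additional frame thus contributes the Whittle information of a smooth spectrum, however irregular $\mu$ is. By (4), all these spectra have the same value of $s$. The next inequality bounds each contribution.

**Proposition 2.** *Every positive $C^1$ function $f$ on the circle satisfies*

$$
W(f)\ge4\Big(\frac1{s(f)}-1\Big). \tag{6}
$$

*Equality holds if and only if $f\propto(1-\rho\cos(\theta-\theta_0))^{-2}$ for some $\theta_0$ and $\rho\in[0,1)$. In that case $s(f)^2=1-\rho^2$.*

*Proof.* See Appendix A.2.

## 3 Optimality of Critical Damping

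### 3.1 Finitely Many Frames

**Theorem 1.** *Consider a Gaussian movie (2) with $\rho_\xi=|\mathbb E X_\xi(\Delta)\overline{X_\xi(0)}|<1$, and let $s_\xi=(1-\rho_\xi^2)^{1/2}$. For every $N\ge2$,*

$$
J_{N,\Delta}\ \ge\ \Delta^2\sum_{\xi\in\Xi}\xi_1^2\left[2\Big(\frac1{s_\xi^2}-1\Big)+4(N-2)\Big(\frac1{s_\xi}-1\Big)\right]. \tag{7}
$$

*For $N\ge3$, equality holds if and only if the $N$ samples of each $X_\xi$ have the law of a stationary recursion*

$$
X_k=2b_\xi X_{k-1}-b_\xi^2X_{k-2}+\text{white noise},\qquad b_\xi\in\mathbb C,\quad |b_\xi|=\frac{\rho_\xi}{1+s_\xi}. \tag{8}
$$

*Proof.* See Appendix A.3.

**Remark 1.** The finite difference scheme of Vacher et al. (2018, Section 3.3) has coefficients $2-2\eta-\eta^2$ and $-1+2\eta$, where $\eta=\lambda_\xi\Delta$. Its characteristic polynomial has discriminant $4\eta^3+\eta^4>0$, so it misses equality. The coefficients $2e^{-\eta}$ and $-e^{-2\eta}$ achieve equality at the same computational cost.

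**Remark 2.** The bound also applies when white Gaussian sensor noise is added to the frames, since the law of this noise is invariant under modulation. One multiplies $\rho_\xi$ by the fraction of the variance of mode $\xi$ that is due to the signal.

### 3.2 Continuous Time

**Proposition 3.** *For the critically damped cloud and all $T,d>0$,*

$$
D_T(d)=\sum_{\xi\in\Xi}\left[\frac{\omega_\xi^2}{\lambda_\xi^2}+\frac{2\omega_\xi^2T}{\lambda_\xi}+\frac{\omega_\xi^4T}{4\lambda_\xi^3}\right]. \tag{9}
$$

*Proof.* See Appendix A.4.

**Theorem 2.** *For every $T>0$, every cloud in $\mathcal M_\sigma$ satisfies*

$$
J_T\ \ge\ J_T^\star:=\sum_{\xi\in\Xi}\frac{\xi_1^2}{|\xi|^2}\left(\frac2{\sigma^2}+\frac{4T|\xi|}{\sigma}\right). \tag{10}
$$

*Equality holds if and only if its modes have, on $[0,T]$, the law of the critically damped cloud. Moreover, if $T=(N-1)\Delta$, then $J_{N,\Delta}\ge(1-2\Delta\max_\xi\lambda_\xi)\,J_T^\star$.*

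*Proof.* See Appendix A.5.

**Remark 3.** The Gaussian velocity distribution lies at the opposite extreme. Its modes are almost surely entire functions of time, so any interval determines the whole movie. The ergodic theorem then recovers $v$, and $J_T=\infty$ for every $T>0$. For noiseless observation in continuous time, the two bell shapes considered by Vacher et al. thus give the largest and the smallest possible information.

## 4 Discriminating Two Fixed Speeds

The Fisher information fixes the cloud and the duration before letting $d\to0$. An experimenter may instead choose both with a given $d$ in mind. We now allow this.

### 4.1 A Lower Bound Below One Wavelength

Inequality (6) has an approximate version for a finite shift $\delta$, provided that the accumulated phase $n\delta$ stays below a full turn.

**Proposition 4.** *For each $c\in(0,2\pi)$ there is a constant $C_c$ with the following property. Let $A$ be a polynomial of degree at most $n$ with no zero in the closed disc. If $0<n\delta\le c$ and $s\ge s(|A|^{-2})$, then*

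$$
K(A,\delta)\ \ge\ 2\delta^2\left(\frac{1-C_c\sqrt{\delta/s}}{s}-1\right). \tag{11}
$$

*Proof.* See Appendix A.6.

### 4.2 A Cloud with Quantized Velocities

Fix an integer $M\ge1$ such that $M\xi_2/\xi_1\in\mathbb Z$ for all $\xi\in\Xi$.

**Definition 3.** For $0<d<\sigma/M$, draw $S$ from the density $p_{\sigma-Md}$ and let $V$ be the nearest point of $d\mathbb Z\times Md\mathbb Z$. The MC with velocity fluctuation $V$ is the *lattice cloud*.

Each $X_\xi$ is then periodic in time with period $2\pi/\omega_\xi$. Changing the speed by $d$ moves each of its spectral lines onto the next one.

**Proposition 5.** *The lattice cloud belongs to $\mathcal M_\sigma$. As $d\downarrow0$, the contribution of mode $\xi$ to $D_T(d)$ is at most $(1+O(d))\,4\pi\omega_\xi/\lambda_\xi$, uniformly in $T>0$.*

*Proof.* See Appendix A.7.

By Pinsker's inequality, no observer of this cloud can order the speeds $v$ and $v+d$ in a two-interval trial with success probability above $\frac12+O(\sqrt d)$, however long the intervals are. The implied constant depends on $\Xi$ and $\sigma$.

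### 4.3 The Optimal Divergence

**Theorem 3.** *Fix $\Xi$ and $\sigma$. As $d\downarrow0$, uniformly in $T>0$,*

$$
\inf_{\mathcal M_\sigma}D_T(d)=(1+o(1))\sum_{\xi\in\Xi}\left[\frac{\omega_\xi^2}{\lambda_\xi^2}+\frac{2\omega_\xi^2}{\lambda_\xi}\min\Big(T,\frac{2\pi}{\omega_\xi}\Big)\right]. \tag{12}
$$

*Proof.* See Appendix A.8.

Let $d\to0$ with the displacement $dT=\ell$ fixed. By (9) and (12), the ratio of the divergence of the critically damped cloud to the least possible divergence tends to

$$
\frac{\sum_\xi(\xi_1^2/|\xi|)\,\ell}{\sum_\xi(\xi_1^2/|\xi|)\min(\ell,\,2\pi/\xi_1)} .
$$

This equals $1$ exactly when $\ell$ is at most the shortest horizontal wavelength $\min_\xi 2\pi/\xi_1$. It grows linearly for large $\ell$.

## 5 Conclusions

Critical damping was adopted to obtain a causal synthesis with a non-oscillating covariance. For the movies (2), it also gives the unique cloud of least Fisher information at given velocity variance. For a prescribed small speed difference, it can be improved at leading order exactly when the two stimuli drift apart by more than the shortest horizontal wavelength.

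These statements concern an ideal observer and make no claim about human performance. The lower bounds hold for all velocity distributions in $\mathcal M_\sigma$, but the cloud that beats critical damping is not isotropic. We do not know whether an isotropic cloud can do so.

## References

- Bamler, R. (1991). Doppler frequency estimation and the Cramér–Rao bound. *IEEE Trans. Geosci. Remote Sens.* 29, 385–390.
- Delmas, J.-P., and Abeida, H. (2026). Asymptotic frequency-domain FIM for multidimensional stationary and cyclostationary compound-Gaussian processes: Application to DOA estimation. arXiv:2611.02848.
- Exner, P., Harrell, E. M., and Loss, M. (1999). Optimal eigenvalues for some Laplacians and Schrödinger operators depending on curvature. *Oper. Theory Adv. Appl.* 108, 47–58.
- Levin, M. J. (1965). Power spectrum parameter estimation. *IEEE Trans. Inf. Theory* 11, 100–107.
- Lutwak, E., Yang, D., and Zhang, G. (2005). Cramér–Rao and moment-entropy inequalities for Rényi entropy and generalized Fisher information. *IEEE Trans. Inf. Theory* 51, 473–478.
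- Martínez-Finkelshtein, A., and Simon, B. (2011). Asymptotics of the $L^2$ norm of derivatives of OPUC. *J. Approx. Theory* 163. arXiv:1006.0900.
- Sanz-Leon, P., Vanzetta, I., Masson, G. S., and Perrinet, L. U. (2012). Motion clouds: model-based stimulus synthesis of natural-like random textures for the study of motion perception. *J. Neurophysiol.* 107, 3217–3226.
- Simon, B. (2005). *Orthogonal Polynomials on the Unit Circle, Part 1*. American Mathematical Society.
- Simoncini, C., Perrinet, L. U., Montagnini, A., Mamassian, P., and Masson, G. S. (2012). More is not always better: adaptive gain control explains dissociation between perception and action. *Nat. Neurosci.* 15, 1596–1603.
- Stocker, A. A., and Simoncelli, E. P. (2006). Noise characteristics and prior expectations in human visual speed perception. *Nat. Neurosci.* 9, 578–585.
- Vacher, J., and Mamassian, P. (2024). Perceptual scales predicted by Fisher information metrics. *ICLR*.
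- Vacher, J., Meso, A. I., Perrinet, L. U., and Peyré, G. (2018). Bayesian modeling of motion perception using dynamical stochastic textures. *Neural Comput.* 30. arXiv:1611.01390.
- Weiss, Y., Simoncelli, E. P., and Adelson, E. H. (2002). Motion illusions as optimal percepts. *Nat. Neurosci.* 5, 598–604.
- Whittle, P. (1953). Estimation and information in stationary time series. *Ark. Mat.* 2, 423–434.

## A Proofs

### A.1 Proof of Proposition 1

Put $Y_k=e^{-ik\delta}X_k$. For a polynomial $A(z)=\sum_{k\le n}a_kz^k$,

$$
\mathbb E\Big|\sum_ka_kY_{n-k}\Big|^2=\int|A(e^{i\delta}z)|^2\,d\mu. \tag{13}
$$

Suppose that the covariance is nonsingular, and write $A_n=\sum_k a_{n,k}z^k$. Successive conditioning shows that the log-density of $X$ is

$$
-\sum_{n=0}^{N-1}\Big(\varepsilon_n^{-1}\Big|\sum_ka_{n,k}x_{n-k}\Big|^2+\log(\pi\varepsilon_n)\Big).
$$

The vectors $X$ and $Y$ have the same entropy. By (13), the divergence is therefore

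$$
\sum_{n=1}^{N-1}\Big(\varepsilon_n^{-1}\int|A_n(e^{i\delta}z)|^2d\mu-1\Big).
$$

By (4), we may replace $d\mu$ by $f_n\,d\theta/2\pi$ in the $n$-th term. This gives (5).

For a polynomial $A$ with no zero in the closed disc, put $\varphi=-2\log|A|$ and $\psi(\theta)=\varphi(\theta)-\varphi(\theta+\delta)$. Since $\langle\psi\rangle=0$,

$$
K(A,\delta)=\langle e^\psi-1-\psi\rangle. \tag{14}
$$

Hence $2K(A,\delta)/\delta^2\to\langle\varphi'^2\rangle=W(|A|^{-2})$.

If the covariance is singular, a nonzero polynomial of degree less than $N$ vanishes $\mu$-almost everywhere. So $\mu$ consists of $m\le N-1$ atoms. Let $A$ have degree $m$ and vanish at these atoms. Then $\sum a_kX_{m-k}=0$ almost surely. The variance (13), with $n=m$, vanishes only if rotation by $\delta$ permutes the atoms. Taking their product would then give $e^{im\delta}=1$, which is excluded. The two laws are thus mutually singular. ∎

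### A.2 Proof of Proposition 2

Let $r$ be a positive multiple of $\sqrt f$, and put $p=r'/r$ and $P=\langle p^2\rangle=W(f)/4$.

*Step 1.* We first show that

$$
(1+P)\,\langle r\rangle^2\ge\langle r^2\rangle. \tag{15}
$$

After the change of variable $dy\propto r\,d\theta$, this is the inequality of Exner, Harrell and Loss (1999) for $\sqrt r$. We include a direct proof.

Scale $r$ so that its minimum $a$ and maximum $b$ satisfy $ab=1$. Put $\alpha=(a+b)/2$ and $Q(y)=(b-y)(y-a)=2\alpha y-y^2-1$. The function $r$ traverses $[a,b]$ at least twice, so

$$
\big\langle|p|\sqrt{Q(r)}\big\rangle\ge\frac1\pi\int_a^b\frac{\sqrt{Q(y)}}y\,dy=\alpha-1 .
$$

Two applications of the Cauchy–Schwarz inequality give

$$
\alpha^2\le\big(1+\sqrt{P\langle Q(r)\rangle}\big)^2\le(1+P)\big(1+\langle Q(r)\rangle\big).
$$

Finally, $1+\langle Q(r)\rangle=2\alpha\langle r\rangle-\langle r^2\rangle\le\alpha^2\langle r\rangle^2/\langle r^2\rangle$. This proves (15), which is invariant under scaling.

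*Step 2.* Let $s=s(f)$ and $\rho=\sqrt{1-s^2}$. Rotate the circle and rescale $r$ so that

$$
\langle zr^2\rangle=\rho\langle r^2\rangle,\qquad\langle r\rangle=s^2\langle r^2\rangle=:m. \tag{16}
$$

Define

$$
\mathcal E=\big\langle(p+\rho r\sin\theta)^2+\big(r(1-\rho\cos\theta)-1\big)^2\big\rangle\ge0. \tag{17}
$$

The integrand expands to

$$
p^2+1+2\rho\,(r\sin\theta)'+r^2(1+\rho^2-2\rho\cos\theta)-2r .
$$

By (16), $\mathcal E=1+P+s^2\langle r^2\rangle-2\langle r\rangle=1+P-m$. In the same normalization, (15) reads $(1+P)m\ge s^{-2}$. Therefore

$$
(1+P)(1+P-\mathcal E)\ge s^{-2}.
$$

This gives $1+P\ge1/s$, which is (6). It also gives

$$
\mathcal E\le\frac{(1+P)^2-s^{-2}}{1+P}\le2\Big(1+P-\frac1s\Big)=\frac12\Big[W(f)-4\Big(\frac1s-1\Big)\Big]. \tag{18}
$$

*Step 3.* Equality in (6) forces $\mathcal E=0$, and hence $r=(1-\rho\cos\theta)^{-1}$.

Conversely, this function satisfies $(r\sin\theta)'=(\cos\theta-\rho)r^2$, $\langle r\rangle=(1-\rho^2)^{-1/2}$ and $\langle r^2\rangle=(1-\rho^2)^{-3/2}$. So (16) holds with $s^2=1-\rho^2$. Both squares in (17) vanish, and $1+P=m=1/s$. ∎

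### A.3 Proof of Theorem 1

Mode $\xi$ is shifted by $\delta=d\,\xi_1\Delta$ per frame. If some mode has singular covariance, then $J_{N,\Delta}=\infty$ by Proposition 1. Otherwise mode $\xi$ contributes $\Delta^2\xi_1^2\sum_{n=1}^{N-1}W(f_n)$, and $s(f_n)=s_\xi$ for all $n\ge1$ by (4).

The coefficient of $z$ in $A_1$ has modulus $\rho_\xi$. Hence

$$
K(A_1,\delta)=(s_\xi^{-2}-1)\,|e^{i\delta}-1|^2, \tag{19}
$$

and $W(f_1)=2(s_\xi^{-2}-1)$. Applying (6) to the other $N-2$ terms gives (7).

Suppose that $N\ge3$ and equality holds. Proposition 2 gives $f_{N-1}\propto|1-bz|^{-4}$, with $|b|<1$ and $2|b|/(1+|b|^2)=\rho_\xi$. This means $|b|=\rho_\xi/(1+s_\xi)$. By (4), the samples have the law (8). Conversely, under (8) one has $A_n=(1-b_\xi z)^2$ for every $n\ge2$, so equality holds in each term. ∎

### A.4 Proof of Proposition 3

Fix a mode, drop its index, and let $Y=e^{-i\omega t}X$. The pairs $(X,X')$ and $(Y,Y')$ are linear diffusions with the same noise intensity $4\lambda^3$ in their second component.

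The variables $X(0)$ and $X'(0)$ are independent, with variances $1$ and $\lambda^2$. Since $Y(0)=X(0)$ and $Y'(0)=X'(0)-i\omega X(0)$, the divergence between the initial laws is $\omega^2/\lambda^2$.

Next,

$$
(\partial_t+\lambda)^2Y=e^{-i\omega t}\big(2\lambda^{3/2}w+G\big),\qquad G=-2i\omega(X'+\lambda X)-\omega^2X .
$$

The process $e^{-i\omega t}w$ is again a standard white noise, and $\mathbb E|G|^2=8\omega^2\lambda^2+\omega^4$. By Girsanov's formula, the remaining divergence is $T\,\mathbb E|G|^2/(4\lambda^3)$. Summing over modes gives (9). ∎

### A.5 Proof of Theorem 2

*The bound.* Fix a mode and put $U=\xi\cdot V$, so that $\mathbb EU=0$ and $\mathbb EU^2\le\lambda^2$. With $\tilde U$ an independent copy of $U$, the value of $s$ at spacing $\Delta$ satisfies

$$
s^2=\mathbb E\big[1-\cos\big(\Delta(U-\tilde U)\big)\big]\le\lambda^2\Delta^2. \tag{20}
$$

Let $j$ be the Fisher information of this mode about $\omega$ on $[0,T]$, and let $j^\star=2/\lambda^2+4T/\lambda$. Let $j_\Delta$ be the information in the samples with spacing $\Delta=T/(N-1)$. Sampling cannot increase divergence, so $j\ge j_\Delta$.

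Either $j_\Delta=\infty$, or Appendix A.3 gives

$$
j_\Delta=B(\Delta/s)+\Delta^2\sum_{n=2}^{N-1}e_n, \tag{21}
$$

where

$$
B(x)=2(x^2-\Delta^2)+4(T-\Delta)(x-\Delta),\qquad e_n=W(f_n)-4(s^{-1}-1)\ge0 .
$$

By (20), $B(\Delta/s)\ge B(1/\lambda)\ge(1-2\lambda\Delta)j^\star$. Summing over modes with weights $\xi_1^2$ proves the bound on $J_{N,\Delta}$. Letting $\Delta\to0$ proves $j\ge j^\star$ and (10). The critically damped cloud attains (10), by Proposition 3.

*Uniqueness.* If $J_T=J_T^\star$, then $j=j^\star$ for each mode. All sampled covariances are then nonsingular. As $\Delta\to0$, (21) forces

$$
s/\Delta\to\lambda,\qquad\sum_ne_n=O(1/\Delta).
$$

Fix $t\in(0,T)$ and put $k=\lceil t/\Delta\rceil$. At least $(T-t)/\Delta$ indices $n$ satisfy $k\le n\le N-1$. We can therefore choose one with $e_n=O(1)$.

Let $r$ be the square root of this $f_n$, rotated and scaled as in (16). The rotation angle is $\theta_0=\arg\mathbb Ee^{i\Delta U}=o(\Delta)$. By (18), $\mathcal E=O(1)$. Both $P$ and $m=1+P-\mathcal E$ are thus $1/s+O(1)$.

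Put $R(u)=s^2r(su)$ for $|u|\le\pi/s$. Integrating over this interval,

$$
\int R^2=2\pi sm\to2\pi,\qquad\int\Big(\frac{R'}R\Big)^2=2\pi sP=O(1), \tag{22}
$$

$$
\int\Big(\frac{R'}R+\rho R\,\frac{\sin su}s\Big)^2\le2\pi s\,\mathcal E\to0. \tag{23}
$$

Also, $\theta^2\le\frac{\pi^2}2(1-\cos\theta)$ on $[-\pi,\pi]$ and $1-\rho\le s^2$. With (16), these give $\int u^2R^2\le\frac{\pi^2}2\int R^2$. The measures $R^2du$ are therefore tight.

By (22), the functions $\log R$ are uniformly Hölder continuous. Since the masses tend to $2\pi$ and the measures are tight, $\log R(0)$ stays bounded. Along a subsequence, $R$ thus converges locally uniformly to a positive function $R_\infty$ with $\int R_\infty^2=2\pi$. Moreover, $R^2\to R_\infty^2$ in $L^1(\mathbb R)$ when $R$ is extended by zero.

By (23), $(\log R_\infty)'=-uR_\infty$. Hence $R_\infty=2/(a+u^2)$ for some $a>0$. Then $\int R_\infty^2=2\pi a^{-3/2}$, so $a=1$.

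Since $k\le n$, (4) gives

$$
\mathbb Ee^{-ik\Delta U}=e^{-ik\theta_0}\,\frac{\int e^{-iksu}R^2\,du}{\int R^2\,du}\ \longrightarrow\ \frac2\pi\int\frac{e^{-i\lambda tu}}{(1+u^2)^2}\,du=(1+\lambda t)e^{-\lambda t}.
$$

The left side tends to $\mathbb Ee^{-itU}$. By continuity, the covariance is the critically damped one for all lags in $[0,T]$. This determines the law on $[0,T]$. ∎

### A.6 Proof of Proposition 4

The function $x/(e^{ix}-1)$ is real-analytic on $(-2\pi,2\pi)$. Multiply it by a cutoff of Gevrey order $3/2$ that is compactly supported in this interval and equals $1$ on $[0,c]$. The Fourier transform of the product is $O(e^{-a|t|^{2/3}})$ for some $a>0$. There is thus a function $\kappa$, depending only on $c$, such that

$$
x=\int_{\mathbb R}\kappa(t)\big(e^{i(t+1)x}-e^{itx}\big)dt\quad(0\le x\le c),\qquad C_0:=\int|\kappa(t)|\,e^{\sqrt{|t|}}\,dt<\infty. \tag{24}
$$

Put $y_0=2C_0\sqrt{\pi\delta/s}$ and $C_c=8\sqrt\pi\,C_0$, so that $C_c\sqrt{\delta/s}=4y_0$. We may assume that $y_0<1$ and $K(A,\delta)\le2\delta^2/s$, since (11) is otherwise immediate.

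*Step 1: $|A|$ varies little at scale $\delta$.* Let $y(A)=\sqrt{2\pi\delta}\,\|A'/A\|_2$. For $|z|=1$, the Cauchy–Schwarz inequality on the shorter arc from $z$ to $e^{i\delta t}z$ gives

$$
\big|\log|A(e^{i\delta t}z)|-\log|A(z)|\big|\le y(A)\sqrt{|t|}. \tag{25}
$$

Let $H(z)=A(e^{i\delta}z)/A(z)-1$. Applying (24) with $x=k\delta$ to each monomial $z^k$ of $A$, we obtain

$$
\delta\,\frac{zA'(z)}{A(z)}=\int\kappa(t)\,H(e^{i\delta t}z)\,\frac{A(e^{i\delta t}z)}{A(z)}\,dt .
$$

If $y(A)\le1$, then (25) and Minkowski's inequality give $\delta\|A'/A\|_2\le C_0\|H\|_2\le C_0\delta\sqrt{2/s}$. Thus

$$
y(A)\le1\quad\Longrightarrow\quad y(A)\le y_0 .
$$

The same implication holds for $z\mapsto A(\tau z)$ with $0\le\tau\le1$, because $\|H(\tau\,\cdot)\|_2\le\|H\|_2$. The function $\tau\mapsto y(A(\tau\,\cdot))$ is continuous, vanishes at $0$, and avoids the interval $(y_0,1]$. Hence $y(A)\le y_0$.

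*Step 2: smoothing.* Take $\varphi$ and $\psi$ as in (14), and put $\tilde\varphi(\theta)=\int_0^1\varphi(\theta+t\delta)\,dt$. Then $\psi=-\delta\tilde\varphi'$. By (25), both $|\psi|$ and $|\tilde\varphi-\varphi|$ are at most $2y_0$. The last expression in (1) therefore gives $s(e^{\tilde\varphi})\le e^{2y_0}s$.

By (14) and Proposition 2,

$$
K(A,\delta)\ge\tfrac12e^{-2y_0}\delta^2\,W(e^{\tilde\varphi})\ge2\delta^2e^{-2y_0}\Big(\frac{e^{-2y_0}}s-1\Big)\ge2\delta^2\Big(\frac{1-4y_0}s-1\Big).
$$

This is (11). ∎

### A.7 Proof of Proposition 5

The law of $V$ is symmetric, and $|V-S|\le Md$. The projection of $V$ on any unit vector therefore has mean zero and standard deviation at most $\sigma$. So the cloud belongs to $\mathcal M_\sigma$.

Fix a mode and put $\beta=\xi_2/\xi_1$. By the choice of $M$, $\xi\cdot V\in\omega\mathbb Z$. Let $q_j=\mathbb P(\xi\cdot V=\omega j)>0$. Then $X(t)=\sum_jZ_je^{-i\omega jt}$, where the $Z_j$ are independent complex Gaussian variables with variances $q_j$. Multiplication by $e^{-i\omega t}$ replaces $q_j$ by $q_{j-1}$. For every $T$, the divergence is thus at most that between the two coefficient sequences, which is

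$$
\sum_j(e^{\psi_j}-1-\psi_j),\qquad\psi_j=\log(q_{j-1}/q_j). \tag{26}
$$

Write $p=p_{\sigma-Md}$, and let $[w]$ be the point of $Md\mathbb Z$ nearest to $w$. Conditioning on $S_2=w$ gives $q_j=d\,g(jd)$, where

$$
g(u)=\int_{\mathbb R}\int_{-1/2}^{1/2}p\big(u-\beta[w]+td,\ w\big)\,\mathrm dt\,\mathrm dw .
$$

We compare $g$ with the density of $S_1+\beta S_2$, which is

$$
h(u)=\int p(u-\beta w,w)\,\mathrm dw\ \propto\ (a^2+u^2)^{-2},\qquad a=(\sigma-Md)|\xi|/\xi_1 .
$$

The arguments of $p$ in the two integrals differ by $O(d)$, uniformly. Formula (3) gives, for small $d$,

$$
|\partial_1^kp(x+x')|\le C\,p(x)(1+|x|)^{-k}\qquad(k=1,2,\ \ |x'|\le1).
$$

Also $|(u-\beta w,w)|\ge|u|/\sqrt{1+\beta^2}$. The mean value theorem now gives

$$
g=h+O\Big(\frac{d\,h}{1+|u|}\Big),\qquad g'=h'+O\Big(\frac{d\,h}{(1+|u|)^2}\Big).
$$

Since $h'/h=-4u/(a^2+u^2)$, it follows that $g'/g=h'/h+O\big(d(1+|u|)^{-2}\big)$.

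We have $\psi_j=-\int_{(j-1)d}^{jd}g'/g$. Hence $\psi_j=O(d)$ uniformly in $j$, and the Cauchy–Schwarz inequality gives

$$
\sum_j\psi_j^2\le d\int(g'/g)^2=(1+O(d))\,\frac{8\pi d}a .
$$

The sum (26) is therefore at most $(1+O(d))\,4\pi d/a=(1+O(d))\,4\pi\omega/\lambda$. ∎

### A.8 Proof of Theorem 3

Let $F$ be the sum in (12), and fix $c\in(0,2\pi)$. Take any cloud in $\mathcal M_\sigma$ and any mode. Let $\mathcal D(T)$ be the contribution of this mode to $D_T(d)$, and put

$$
\gamma=\frac{2\omega^2}\lambda\Big(1-C_c\sqrt{\omega/\lambda}\Big).
$$

*Step 1: growth of the divergence.* We claim that

$$
\mathcal D(T)\ge\omega^2/\lambda^2\qquad(T>0), \tag{27}
$$

$$
\mathcal D(T_2)\ge\mathcal D(T_1)+\gamma\,(T_2-T_1)\qquad(0<T_1<T_2\le c/\omega). \tag{28}
$$

For (27), keep only two samples at distance $\Delta$. If their covariance is singular for arbitrarily small $\Delta$, the divergence is infinite. Otherwise use (19) and (20) with $\delta=\omega\Delta$, and let $\Delta\to0$.

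For (28), we may assume that $\mathcal D(T_2)<\infty$. Sample $[0,T_2]$ with spacing $\Delta=2^{-l}T_1$. By Proposition 1, the sampled covariance is nonsingular, and the sum (5) is at most $\mathcal D(T_2)$.

The terms with $n\le2^l$ add up to the divergence of the samples in $[0,T_1]$. This increases to $\mathcal D(T_1)$ as $l\to\infty$, because the grids are nested and together determine a continuous path. There are $\lfloor(T_2-T_1)/\Delta\rfloor$ other terms. By (20), Proposition 4 applies to each of them with $\delta=\omega\Delta$ and $s=\lambda\Delta$. Each is therefore at least $\gamma\Delta-2\omega^2\Delta^2$. Letting $l\to\infty$ proves (28).

*Step 2: lower bound.* Use (27) at $T_1$ and let $T_1\downarrow0$ in (28). Since $\mathcal D$ is nondecreasing,

$$
\mathcal D(T)\ge\frac{\omega^2}{\lambda^2}+\gamma\min\Big(T,\frac c\omega\Big).
$$

Summing over modes gives $D_T(d)\ge\frac c{2\pi}\big(1-O_c(\sqrt d)\big)F$, uniformly in $T$ and in the cloud. Let $d\downarrow0$ and then $c\uparrow2\pi$.

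*Step 3: upper bound.* If $T\le\min_\xi2\pi/\omega_\xi$, the critically damped cloud has $D_T(d)=(1+O(d^2))F$, by (9).

For larger $T$, we have $F\ge c_1d$, where $c_1>0$ depends only on $\Xi$ and $\sigma$. Take the lattice cloud. By Proposition 5, each mode satisfies $\mathcal D(T')\le4\pi\omega/\lambda+O(d^2)$ for all $T'>0$. If $T\ge c/\omega$, we use this bound at $T'=T$. If $T<c/\omega$, we use it at $T'=c/\omega$ and apply (28) with $T_1=T$ and $T_2=c/\omega$. In both cases,

$$
\mathcal D(T)\le\frac{2\omega^2}\lambda\min\Big(T,\frac c\omega\Big)+2(2\pi-c)\frac\omega\lambda+O_c(d^{3/2}).
$$

Summing over modes gives $D_T(d)/F\le1+C(2\pi-c)+O_c(\sqrt d)$, uniformly in $T$, where $C$ does not depend on $c$. Let $d\downarrow0$ and then $c\uparrow2\pi$. ∎
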